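\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE\bf Exponential convergence to the maximal positively invariant set\\ at almost every disturbance level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oustry, Tacchi and Henrion approximate the maximal positively invariant set of a polynomial system under the hypothesis that the average exit time is finite. We show that, in the presence of a bounded disturbance, much more holds without any hypothesis on the dynamics. For every polynomial vector field in dimension at most four, and every disturbance bound outside a closed set of measure zero, the exit time has an exponential tail and the distance to the unsafe states depends on the data in a Lipschitz way. Moreover, a horizon of order $\log(1/\eta)$ yields an exactly invariant inner approximation of accuracy $\eta$. In every dimension, either these properties hold or the sensitivity to the disturbance bound is at least of square-root order. For vector fields of any fixed finite smoothness, some restriction on the dimension is necessary.
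\end{abstract}

\section{Introduction}

This work belongs to the programme, started in \cite{hk14}, of approximating the sets attached to a constrained non-linear system with proofs of convergence. Finite horizons are treated in \cite{hk14,khj13}, and outer approximations of the maximal positively invariant (MPI) set in \cite{khj14}. Inner approximations on an infinite horizon are harder, because a trajectory may leave the constraint set after an arbitrarily long time. Oustry, Tacchi and Henrion \cite{oth19} therefore assume that the exit time is integrable on the set where it is finite, and they point out that this is hard to verify. A similar hypothesis appears in \cite{mght19}, and \cite{jp21} relies on an exponentially stable equilibrium. Behind these hypotheses lies a question about the dynamics: for a typical system, how fast does the finite horizon problem approach the infinite horizon problem?

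For linear systems with bounded disturbances there are precise answers. They include finite determination \cite{kg98}, invariant approximations built from a finite horizon \cite{rkkm05}, the effect of scaling the disturbance \cite{ssc16}, and exponential convergence \cite{lo22}. For non-linear systems, the general results that we know concern continuity and discontinuity with respect to parameters, without rates \cite{ck00,lrr15}. Generic systems on surfaces are studied in \cite{hy10}. The closest result is \cite{klrttt23}, where a minimal invariant set of a disturbed map is proved to persist, \emph{assuming} that its boundary is $C^2$ and that an associated boundary map is normally hyperbolic. Here we assume nothing about the boundary, and we \emph{prove} normal contraction for almost every disturbance bound. The vector field is arbitrary: it may be chaotic, conservative or degenerate.

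Our contributions are the following.
\begin{enumerate}
\item In dimension $n\le4$, for every polynomial (or $C^9$) vector field and all disturbance bounds outside a closed null set, we obtain exponential tails for the exit time, exponential convergence in the horizon, Lipschitz stability, and invariant inner approximations from a logarithmic horizon (Theorem~\ref{thm:main}).
\item In every dimension, we prove a dichotomy between these properties and square-root sensitivity, with an explicit threshold (Theorem~\ref{thm:dich}).
\item For each $k$, we construct a $C^k$ vector field in dimension $3k+8$ for which Lipschitz stability fails on a whole interval of disturbance bounds (Theorem~\ref{thm:ex}).
\end{enumerate}
The first result remains open for polynomial fields in dimension $n\ge5$.

Several ingredients come from elsewhere. The extremal flow is the boundary system studied in \cite{klr26}. Interior balls for attainable sets go back to \cite{cf06}. Using the almost everywhere differentiability of a monotone quantity is Struwe's device \cite{s88}. The last part of the main proof is inspired by Mather's graph theorem \cite{m91} and by the work of Fathi, Figalli and Rifford on the Mather quotient \cite{ffr09}, which has a similar restriction on the dimension. The link between these ingredients is a Riccati inequality (Lemma~\ref{lem:ball}), which turns any lack of contraction into a loss of volume.

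The problem is stated in Section~\ref{sec:pb}. Section~\ref{sec:main} contains the proofs and an application to the moment-sum-of-squares (SOS) hierarchy. Section~\ref{sec:ex} gives examples and Section~\ref{sec:ccl} concludes.

\section{Problem statement}\label{sec:pb}

Let $X=\{x\in\R^n: g_i(x)\ge0,\ i=1,\dots,n_X\}$ be a compact basic semi-algebraic set with interior $\Omega$. Consider the system
\begin{equation}\label{sys}
\dot x=f(x)+d(t),\qquad |d(t)|\le\eps,
\end{equation}
where $d$ is measurable and $|\cdot|$ is the Euclidean norm. We call $\eps$ the \emph{level}, and the solutions \emph{$\eps$-trajectories}. The case of interest is that of a polynomial $f$, but we only require $f\in C^2$ unless stated otherwise.

The exit time is
\[
\tau_\eps(x):=\inf\{t\ge0:\ x(t)\notin\Omega\text{ for some $\eps$-trajectory with }x(0)=x\}\in[0,\infty].
\]
For $0\le t<\infty$ let $X^\eps_t:=\{\tau_\eps>t\}$, and let $X^\eps_\infty:=\{\tau_\eps=\infty\}$. The latter is the MPI set of \eqref{sys} in $\Omega$. For $\eps=0$ it is the set studied in \cite{oth19}, and it decreases with $\eps$. For $0\le t\le\infty$ put
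\[
E^\eps_t:=\R^n\setminus X^\eps_t,\qquad m^\eps_t(x):=\dist(x,E^\eps_t),\qquad V(\eps):=\lambda(\Omega\setminus X^\eps_\infty),
\]
where $\lambda$ is the Lebesgue measure. Thus $m_t^\eps$ is the safety margin, and the uniform distance between two margins is the Hausdorff distance between the corresponding sets $E^\eps_t$. By compactness of trajectories, a finite exit time is attained, and $E_t^\eps$ is closed for finite $t$. The function $V$ is non-decreasing, and $m^\eps_t$ decreases to $m^\eps_\infty$ as $t\to\infty$.

We ask for which levels $\eps>0$ there are constants $C,c,\eta_0>0$ such that the following properties hold for all $0<\eta\le\eta_0$.
\begin{itemize}
\item[(P1)] $\lambda(X^\eps_t\setminus X^\eps_\infty)\le Ce^{-ct}$ for all $t\geq0$.
\item[(P2)] $\|m^\eps_t-m^\eps_\infty\|_\infty\le Ce^{-ct}$ for all $t\ge0$.
\item[(P3)] $\|m^{\eps-\eta}_t-m^{\eps+\eta}_t\|_\infty\le C\eta$ for all $t\in[0,\infty]$.
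\item[(P4)] For every finite $t\ge C\log(1/\eta)$, the set $X^{\eps+\eta}_t$ is positively invariant under all $\eps$-trajectories, and
\[
\{m^\eps_\infty>C\eta\}\subset X^{\eps+\eta}_t\subset X^\eps_\infty .
\]
\end{itemize}
Property (P1) implies the hypothesis of \cite{oth19} for system \eqref{sys}, since
\[
\int_{\Omega\setminus X^\eps_\infty}\tau_\eps\,d\lambda=\int_0^\infty\lambda(X^\eps_t\setminus X^\eps_\infty)\,dt .
\]
Property (P3) also covers errors in the model. If $\tilde f$ is Lipschitz and $|\tilde f-f|\le\eta$ on $X$, the MPI set of $\tilde f$ at level $\eps$ lies between $X^{\eps+\eta}_\infty$ and $X^{\eps-\eta}_\infty$.

\section{Convergence to the maximal positively invariant set}\label{sec:main}

Multiplying $f$ by a smooth cut-off equal to $1$ near $X$ does not change exit times. So we assume that $f$ has compact support, and we let $L\ge1$ bound $|f|$, $\|Df\|$ and $\|D^2f\|$. Closed and open balls are written $B(x,R)$ and $B^\circ(x,R)$. The constants $C,c>0$ may change from line to line. To a level $\eps>0$ we associate
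\[
r:=\min\Big\{1,\frac{\eps}{32L}\Big\},\qquad K:=\frac{7L^2}{r}.
\]

It is convenient to reverse time. Let $b:=-f$, and call \emph{reversed $\eps$-trajectory} a solution of $\dot y=b(y)+d$ with $|d|\le\eps$. Along such a trajectory,
\begin{equation}\label{dp}
\tau_\eps(y(t))\le\tau_\eps(y(s))+t-s\qquad(s\le t).
\end{equation}
In particular, reversed $\eps$-trajectories cannot leave $E^\eps_\infty$.

\subsection{Extremals and moving balls}

The \emph{extremals} of level $\eps$ are the orbits of the flow $\Phi^\eps_t$ on $\R^n\times S^{n-1}$ defined by
\begin{equation}\label{ext}
\dot y=b(y)+\eps\nu,\qquad \dot\nu=-Db(y)^\top\nu+a\nu,\qquad a=a(y,\nu):=\nu\cdot Db(y)\nu .
\end{equation}
The vector $p(t):=\exp(-\int_0^ta)\,\nu(t)$ solves the adjoint equation $\dot p=-Db(y)^\top p$. The Hamiltonian $p\cdot b(y)+\eps|p|$ is constant, which means that
\begin{equation}\label{speed}
\nu(t)\cdot\dot y(t)=\exp\Big(\int_0^ta\Big)\ \nu(0)\cdot\dot y(0).
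\end{equation}
An extremal on $[0,T]$ is an \emph{optimal arc} if $\tau_\eps(y(t))=t$ for all $t\in[0,T]$. If $T>0$, such an arc stays in $X$.

\begin{lemma}\label{lem:near}
Let $t<\infty$ and $x\in X^\eps_t$. Let $z$ be a point of $E^\eps_t$ nearest to $x$, and let $T:=\tau_\eps(z)\le t$. There is an optimal arc on $[0,T]$ with $y(T)=z$ and $\nu(T)=(x-z)/|x-z|$.
\end{lemma}
\begin{proof}
Reverse a fastest exit trajectory from $z$. This gives $y$ with $y(0)\notin\Omega$ and $y(T)=z$, and $\tau_\eps(y(s))=s$ by \eqref{dp}. Every reversed $\eps$-trajectory from $y(0)$ is in $E^\eps_t$ at time $T$, so $y$ minimizes $|x-y(T)|^2$ among them. The maximum principle with free endpoint gives $d=\eps p/|p|$ almost everywhere, where $p$ solves the adjoint equation with $p(T)=x-z$.
\end{proof}

The next lemma transports a ball along an extremal. The ball protrudes by a height $h$ in the direction $\nu$, and an extra disturbance $\eta$ pays for this height.

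\begin{lemma}\label{lem:ball}
Let $(y,\nu)$ be an extremal of level $\eps'\ge\eps/2$ on $[t_0,t_1]$, and let $\eta\ge0$. Let $h,R:[t_0,t_1]\to[0,r]$ be $C^1$ functions with $|\dot h|\le r$, $|\dot R|\le r$ and
\[
\dot h\le ah+\eta-Kh^2 .
\]
Put $\gamma:=y+(h-R)\nu$. Then every point of $B(\gamma(t_1),R(t_1))$ is the endpoint of a reversed $(\eps'+\eta)$-trajectory on $[t_0,t_1]$ starting in $B(\gamma(t_0),R(t_0))$.
\end{lemma}
\begin{proof}
We first show that, for every unit vector $e$,
\begin{equation}\label{J}
J:=e\cdot\big(b(\gamma+Re)-\dot\gamma\big)+\eps'+\eta-\dot R\ \ge0 .
\end{equation}
Let $A:=Db(y)$, $w:=e-\nu$ and $z:=h\nu+Rw$. Then $\gamma+Re=y+z$ and $e\cdot\nu=1-|w|^2/2$. Since $\dot\gamma=b(y)+(\eps'+\dot h-\dot R)\nu+(h-R)\dot\nu$, we have
\[
J=\eta-\dot h+\tfrac12(\eps'+\dot h-\dot R)|w|^2+e\cdot\big(b(y+z)-b(y)\big)-(h-R)\,e\cdot\dot\nu .
\]
By \eqref{ext}, $e\cdot\dot\nu=w\cdot\dot\nu=-\nu\cdot Aw-a|w|^2/2$. Hence
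\[
e\cdot Az-(h-R)\,e\cdot\dot\nu=ah+h\,(w\cdot A\nu+\nu\cdot Aw)+R\,w\cdot Aw+\tfrac12(h-R)\,a|w|^2,
\]
where the two terms $R\,\nu\cdot Aw$ have cancelled. The Taylor remainder of $b$ is at most $L|z|^2/2\le L(h^2+R^2|w|^2)$. Therefore
\[
J\ge\eta+ah-\dot h+\Big(\frac\eps4-4Lr\Big)|w|^2-2Lh|w|-Lh^2 .
\]
Now $4Lr\le\eps/8$, $\ 2Lh|w|\le\eps|w|^2/8+8L^2h^2/\eps$, and $K\ge L+8L^2/\eps$. This proves \eqref{J}.

Given a point of $B(\gamma(t_1),R(t_1))$ and $\theta>0$, solve backwards from this point the equation
\[
\dot\xi=b(\xi)+(\eps'+\eta)\frac{\xi-\gamma}{\max\{|\xi-\gamma|,\,R+\theta\}} .
\]
Let $\Delta:=|\xi-\gamma|-R$. Wherever $\Delta>\theta$, inequality \eqref{J} with $e=(\xi-\gamma)/|\xi-\gamma|$ gives $\dot\Delta\ge-L\Delta$. Since $\Delta(t_1)\le0$, we get $\Delta(t_0)\le\theta \exp(L(t_1-t_0))$. Let $\theta\to0$ and use compactness of trajectories.
\end{proof}

\begin{lemma}\label{lem:two}
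Consider an optimal arc of level $\eps'\ge\eps/2$ on $[0,T]$.
\begin{itemize}
\item[(i)] If $0<s\le1$ and $s\le t\le T$, then $\tau_{\eps'}\le t$ on $B(y(t)-rs\,\nu(t),rs)$.
\item[(ii)] If $0\le t\le T-1$, then $\tau_{\eps'}\ge t$ on $B(y(t)+r\nu(t),r)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{lem:ball} on $[t-s,t]$ with $h=\eta=0$ and with $R$ growing from $0$ at rate $r$. Then use \eqref{dp}.

For (ii), note that $s\mapsto(y(-s),-\nu(-s))$ solves \eqref{ext} with $f$ in place of $b$. The same application of Lemma~\ref{lem:ball}, now to $f$, shows that each point $z$ of the ball is reached from $y(t+1)$ by an $\eps'$-trajectory in time $1$. Thus $t+1\le1+\tau_{\eps'}(z)$.
\end{proof}

\begin{lemma}\label{lem:mink}
For every $\eps>0$ there is $C$ such that $\lambda\{x\in X^\eps_t: m^\eps_t(x)<\delta\}\le C\sqrt\delta$ for all $t\in[0,\infty]$ and $\delta>0$.
\end{lemma}
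\begin{proof}
We may assume $\delta\le1$. By Fatou's lemma we may also assume $t<\infty$. Take $x$ in the set, and let $z,T$ be as in Lemma~\ref{lem:near}.

If $T<\sqrt\delta$, then $x$ is within $C\sqrt\delta$ of $\partial\Omega$. This boundary is a bounded part of a proper algebraic subset of $\R^n$, so its $s$-neighbourhood has volume $O(s)$ as $s\to0$ \cite{w93}.

If $T\ge\sqrt\delta$, then by Lemma~\ref{lem:two}(i), $z$ lies in a closed ball of radius $\rho:=r\sqrt\delta$ contained in $E^\eps_t$. Let $S$ be the compact set of centres of all balls of radius $\rho$ that are contained in $E_t^\eps$ and meet $X$. Then $x\in(S+B(0,\rho+\delta))\setminus(S+B(0,\rho))$. Kneser's inequality \cite{k51},
\[
\lambda(S+B(0,\rho+\delta))\le(1+\delta/\rho)^n\,\lambda(S+B(0,\rho)),
\]
bounds the volume of this difference by $C\sqrt\delta$.
\end{proof}

\subsection{Regular levels}

A level $\eps>0$ is \emph{regular} if there are $C,c>0$ and $\delta\in(0,\eps)$ such that every optimal arc of every level in $[\eps-\delta,\eps+\delta]$ satisfies
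\begin{equation}\label{reg}
\exp\Big(\int_s^ta\Big)\le Ce^{-c(t-s)}\qquad(0\le s\le t\le T).
\end{equation}
Otherwise $\eps$ is \emph{critical}. The regular levels form an open set.

\begin{lemma}\label{lem:reg}
Properties (P1)--(P4) hold at every regular level.
\end{lemma}
\begin{proof}
Let $|\eps'-\eps|\le\delta$, $\ 0<t<\infty$ and $x\in X^{\eps'}_t$. Take $z$, $T$ and $(y,\nu)$ from Lemma~\ref{lem:near} at level $\eps'$. By \eqref{speed} and \eqref{reg},
\begin{equation}\label{sigma}
\sigma:=\nu(T)\cdot b(z)+\eps'\le C_1e^{-cT},
\end{equation}
with $C_1$ independent of $\eps'$, $t$ and $x$.

\emph{(P2).} The function $t\mapsto m_t^{\eps'}(x)$ is non-increasing, and it is Lipschitz because speeds are bounded. If $T<t$, it is constant on a left neighbourhood of $t$. If $T=t$, then
\[
m^{\eps'}_{t-s}(x)\le|x-y(t-s)|=m^{\eps'}_t(x)+s\sigma+o(s).
\]
Its derivative vanishes almost everywhere on its zero set. Hence $-\partial_tm^{\eps'}_t(x)\le C_1e^{-ct}$ for almost every $t$. Integrate from $t$ to $\infty$.

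\emph{(P1).} By (P2), $m^\eps_t\le Ce^{-ct}$ on $X^\eps_t\setminus X^\eps_\infty$. Apply Lemma~\ref{lem:mink}.

\emph{(P3).} For fixed finite $t$, the function $\eps'\mapsto m^{\eps'}_t(x)$ is non-increasing. It is Lipschitz, by rescaling disturbances and using Gronwall's lemma. Start from $y(0)$ with the disturbance $(\eps'-s)\nu(\cdot)$. At time $T$ we reach a point $z_s\in E^{\eps'-s}_t$, and the adjoint equation gives
\[
\nu(T)\cdot(z-z_s)=s\int_0^T\exp\Big(\int_\theta^Ta\Big)\,d\theta+o(s)\le\frac Cc\,s+o(s).
\]
So $m_t^{\eps'-s}(x)\le|x-z_s|\le m_t^{\eps'}(x)+(C/c)s+o(s)$. As before, $-\partial_{\eps'}m^{\eps'}_t(x)\le C/c$ almost everywhere, and this bound does not depend on $t$. Integrate over $[\eps-\eta,\eps+\eta]$. The case $t=\infty$ follows in the limit.

\emph{(P4).} Let $\eps'=\eps+\eta$, and let $t>0$ satisfy $C_1e^{-ct}\le\eta$. We claim that
\begin{equation}\label{prox}
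\nu(T)\cdot b(z)+\eps\le0 .
\end{equation}
If $T=t$, this follows from \eqref{sigma}. If $T<t$, the reversed trajectory from $z$ with constant disturbance $\eps'\nu(T)$ stays in $E^{\eps'}_t$ for a short time. It cannot come closer to $x$ than $z$ is, so $\sigma\le0$ and \eqref{prox} holds again.

Let $\xi$ be a reversed $\eps$-trajectory and $\Delta(s):=\dist(\xi(s),E^{\eps'}_t)$. At almost every $s$ with $\Delta(s)>0$, apply \eqref{prox} with $x=\xi(s)$:
\[
\dot\Delta\le\nu(T)\cdot b(\xi)+\eps\le L\Delta .
\]
So $\xi$ cannot leave $E^{\eps'}_t$. Equivalently, $X^{\eps'}_t$ is positively invariant under $\eps$-trajectories. As it is contained in $\Omega$, it is contained in $X^\eps_\infty$. Finally, $m^{\eps+\eta}_t\ge m^{\eps+\eta}_\infty\ge m^\eps_\infty-C\eta$ by (P3).
\end{proof}

\subsection{Critical levels}

At a critical level, long optimal arcs accumulate on an invariant measure that does not contract.

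\begin{lemma}\label{lem:mu}
Let $\eps$ be critical. There is an ergodic $\Phi^\eps$-invariant probability measure $\mu$, with support $M\subset X\times S^{n-1}$, such that $\int a\,d\mu\ge0$ and
\begin{equation}\label{balls}
B(y-r\nu,r)\subset E^{\eps+\eta}_\infty,\qquad B^\circ(y+r\nu,r)\subset X^{\eps-\eta}_\infty
\end{equation}
for all $(y,\nu)\in M$ and $0<\eta<\eps$.
\end{lemma}
\begin{proof}
There are levels $\eps_k\to\eps$, optimal arcs $(y_k,\nu_k)$ of these levels, and times $s_k\le t_k$ with
\[
\int_{s_k}^{t_k}a>k-\frac{t_k-s_k}{k}.
\]
Since $|a|\le L$, we have $t_k-s_k\to\infty$. Along a subsequence, the normalized occupation measures of the arcs on $[s_k,t_k]$ converge to a $\Phi^\eps$-invariant probability measure $\mu_0$ with $\int a\,d\mu_0\ge0$.

The first $\sqrt{t_k-s_k}$ units of time and the last unit carry a vanishing mass. So each $(y,\nu)\in\operatorname{supp}\mu_0$ is a subsequential limit of points $(y_k(\theta_k),\nu_k(\theta_k))$ with $\theta_k\to\infty$ and $\theta_k\le t_k-1$. If $z\in B^\circ(y+r\nu,r)$, Lemma~\ref{lem:two}(ii) gives $\tau_{\eps-\eta}(z)\ge\tau_{\eps_k}(z)\ge\theta_k$ for large $k$. This proves the second inclusion.

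The curve $s\mapsto y_k(\theta_k-1+s)+s\,(y-y_k(\theta_k))$, $0\le s\le1$, is a reversed trajectory of level $\eps_k+(1+L)|y-y_k(\theta_k)|$. Hence $y\in E^{\eps+\eta}_\infty$. The support is invariant, so the same holds for the base point of $\Phi^\eps_{-1}(y,\nu)$. Lemma~\ref{lem:ball}, applied as in Lemma~\ref{lem:two}(i), then gives the first inclusion.

Finally, take for $\mu$ an ergodic component of $\mu_0$ carried by $\operatorname{supp}\mu_0$ and with $\int a\,d\mu\ge0$.
\end{proof}

Let $D_\eta:=X^{\eps-\eta}_\infty\setminus X^{\eps+\eta}_\infty$, so that $\lambda(D_\eta)=V(\eps+\eta)-V(\eps-\eta)$.

\begin{lemma}\label{lem:ric}
Let $\eps$ be critical, let $\mu$ and $M$ be as in Lemma~\ref{lem:mu}, and let $0<\eta\le r/7$. There is a Borel function $h=h_\eta:M\to[\eta/(3L),\,r/3]$ with the following properties.
\begin{itemize}
\item[(i)] For $q=(y,\nu)\in M$, the set $D_\eta$ contains the lens
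\[
\Lambda(q):=B^\circ\big(y+(h(q)-r)\nu,\,r\big)\cap B^\circ(y+r\nu,r).
\]
\item[(ii)] $K\int h\,d\mu'\ge\int a\,d\mu'$ for every invariant probability measure $\mu'$ on $M$.
\item[(iii)] $\int h\,d\mu\ge\sqrt{\eta/K}$ and $\int ah\,d\mu\ge-\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Along the orbit of $q$, let $h^S$ solve
\begin{equation}\label{ric}
\dot h=ah+\eta-Kh^2
\end{equation}
with $h^S(-S)=0$. Since $\eta\le r/7=L^2/K$, the interval $[0,2L/K]\subset[0,r/3]$ is positively invariant for \eqref{ric}. On this interval, $|\dot h|\le7L^2/K=r$ and $\dot h\ge\eta-3Lh$.

By comparison, $h^S(0)$ increases with $S$. Let $h(q)$ be its limit. This is a Borel function with the stated bounds, and $t\mapsto h(\Phi_t^\eps q)$ solves \eqref{ric}. Lemma~\ref{lem:ball} with $R\equiv r$, together with \eqref{balls} at $\Phi^\eps_{-S}q$, shows that $B(y+(h^S(0)-r)\nu,r)\subset E^{\eps+\eta}_\infty$. Letting $S\to\infty$ and using \eqref{balls} at $q$ gives (i).

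The functions $h$ and $\log h$ are bounded and have bounded derivatives along orbits. These derivatives therefore have mean zero under any invariant probability measure $\mu'$ on $M$. By \eqref{ric},
\[
K\int h\,d\mu'=\int a\,d\mu'+\eta\int\frac{d\mu'}h,\qquad \int ah\,d\mu'=K\int h^2\,d\mu'-\eta .
\]
Statements (ii) and (iii) follow, using $\int a\,d\mu\ge0$ and $\int h^{-1}d\mu\ge(\int h\,d\mu)^{-1}$.
\end{proof}

We record the geometry of the lens. With $h=h(q)$,
\begin{equation}\label{lens}
B^\circ(y+\tfrac h2\nu,\tfrac h2)\subset\Lambda(q)\subset B(y,\sqrt{2h}),\qquad\lambda(\Lambda(q))\ge c\,h^{(n+1)/2}.
\end{equation}
Indeed, the small ball is internally tangent to both balls defining $\Lambda(q)$. If $y+\xi\in\Lambda(q)$, then $|\xi|^2<2r\,\xi\cdot\nu<2rh$. The lens also contains the interior of a cone of height $h/2$ over a disc of radius $\sqrt{rh/2}$.

\begin{theorem}\label{thm:dich}
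Let $n\ge1$, $f\in C^2$ and $\eps>0$. Exactly one of the following holds.
\begin{enumerate}
\item The level $\eps$ is regular, and (P1)--(P4) hold.
\item The level $\eps$ is critical, and $\|m^{\eps-\eta}_\infty-m^{\eps+\eta}_\infty\|_\infty\ge\frac12\sqrt{\eta/K}$ for all $0<\eta\le r/7$.
\end{enumerate}
\end{theorem}
\begin{proof}
The regular case is Lemma~\ref{lem:reg}. In the critical case, Lemma~\ref{lem:ric}(iii) provides $q\in M$ with $h(q)\ge\sqrt{\eta/K}$. At the point $y+h(q)\nu/2$, Lemma~\ref{lem:ric}(i) and \eqref{lens} give $m^{\eps+\eta}_\infty=0$ and $m^{\eps-\eta}_\infty\ge h(q)/2$.
\end{proof}

\begin{remark}
The constants $r$ and $K$ are explicit, so Theorem~\ref{thm:dich} gives a test in any dimension. If the inequality in case 2 fails for a single $\eta\le r/7$, then (P1)--(P4) hold. At a regular level, it fails for all small $\eta$.
\end{remark}

\subsection{Almost every level is regular}

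Closed extremals are handled by Sard's theorem, in any dimension. Let $\mathcal N$ be the set of levels $\eps>0$ for which there are $q=(y,\nu)$ and $T>0$ with
\begin{equation}\label{neutral}
\Phi^\eps_Tq=q,\qquad\int_0^Ta(\Phi^\eps_tq)\,dt=0,\qquad\nu\cdot b(y)+\eps=0 .
\end{equation}
The point $q$ may be a rest point of $\Phi^\eps$.

\begin{lemma}\label{lem:sard}
If $f\in C^{2n+1}$, then $\mathcal N$ has Lebesgue measure zero.
\end{lemma}
\begin{proof}
The map $G(y,\nu,T,\eps):=y(T)-y\in\R^n$, defined by \eqref{ext}, is $C^{2n}$ on a manifold of dimension $2n+1$. For a variation of the initial point and of the level,
\[
\delta\dot y=Db(y)\,\delta y+\eps\,\delta\nu+\nu\,\delta\eps .
\]
Since $|\nu|=1$, we have $p\cdot\delta\nu=0$, and so $\frac{d}{dt}(p\cdot\delta y)=|p|\,\delta\eps$. Under \eqref{neutral}, $p(T)=p(0)=\nu$ and $\nu\cdot\partial_TG=0$. Hence, at every solution of \eqref{neutral},
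\begin{equation}\label{form}
G=0,\qquad\sum_{i=1}^n\nu_i\,\mathrm dG_i=\Big(\int_0^T|p|\,dt\Big)\,\mathrm d\eps .
\end{equation}

Let $Z_j$ be the set of solutions at which $\mathrm dG$ has rank $j$. By \eqref{form}, $Z_0$ is empty. Near a point of $Z_j$, choose $j$ components of $G$ with independent differentials. Their common zero set $Y$ is a $C^{2n}$ manifold of dimension at most $2n$, and it contains the nearby points of $Z_j$. At these points the chosen differentials span all the $\mathrm dG_i$, so by \eqref{form} they are critical points of $\eps|_Y$.

By Sard's theorem \cite{s42}, the critical values of a $C^{2n}$ real function on a manifold of dimension at most $2n$ form a null set. Countably many such neighbourhoods cover each $Z_j$.
\end{proof}

All other invariant measures are handled by a volume estimate.

\begin{lemma}\label{lem:key}
Let $n\le4$, and let $\eps\notin\mathcal N$ be critical. Then $V$ has no finite derivative at $\eps$.
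\end{lemma}
\begin{proof}
Suppose that it has one, so that $\lambda(D_\eta)=O(\eta)$. Take $\mu$, $M$ and $h=h_\eta$ from Lemmas~\ref{lem:mu} and~\ref{lem:ric}, and write $\Phi=\Phi^\eps$. By Lemma~\ref{lem:ric}(i) and \eqref{lens},
\begin{equation}\label{small}
\sup_Mh_\eta\to0\qquad(\eta\to0).
\end{equation}

\emph{Step 1: $M$ is a Lipschitz graph.} Let $(y,\nu),(y',\nu')\in M$. By \eqref{balls}, the open set $B^\circ(y-r\nu,r)\cap B^\circ(y'+r\nu',r)$ lies in every $D_\eta$, so it is empty. The same holds with the two points exchanged. Thus $|y-y'\pm r(\nu+\nu')|\ge2r$ for both signs, that is,
\[
r^2|\nu-\nu'|^2+2r\,|(y-y')\cdot(\nu+\nu')|\le|y-y'|^2 .
\]
In particular $|\nu-\nu'|\le|y-y'|/r$. Letting $(y',\nu')$ tend to $(y,\nu)$ along its orbit gives $\nu\cdot\dot y=0$. So $\nu\cdot b(y)+\eps=0$ on $M$.

\emph{Step 2: $\mu$ gives no mass to any orbit.} Consider a rest point or a periodic orbit in $M$. The mean of $a$ on it is not positive, by Lemma~\ref{lem:ric}(ii) and \eqref{small}. It is not zero, by Step 1 and because $\eps\notin\mathcal N$. So it is negative, and $\mu$ is not carried by this orbit. By ergodicity, the orbit has mass zero. A non-periodic orbit has mass zero for every finite invariant measure.

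\emph{Step 3: the height is not concentrated near rest points.} The rest points in $M$ form a compact set, on which $a<0$ by Step 2. Choose $\alpha>0$ such that the compact set $U:=\{q\in M:a(q)\ge-\alpha\}$ contains no rest point. By Lemma~\ref{lem:ric}(iii),
\[
-\eta\le\int ah\,d\mu\le(L+\alpha)\int_Uh\,d\mu-\alpha\sqrt{\eta/K}.
\]
Hence, for small $\eta$,
\begin{equation}\label{lower}
\int_Uh\,d\mu\ge c\sqrt\eta .
\end{equation}

\emph{Step 4: $\mu(B(q,\rho))=o(\rho)$ as $\rho\to0$, uniformly in $q\in U$.} Here the balls are those of $\R^{2n}$. Since $U$ is compact and has no rest point, there are $t_0,\kappa>0$ such that
\[
|\Phi_tq-\Phi_sq|\ge\kappa|t-s|\qquad(q\in U,\ s,t\in[0,t_0]),
\]
and such that $\Phi_t$ is $2$-Lipschitz for $t\in[0,t_0]$. Consider the images of $B(q,\rho)\cap M$ at the times $5j\rho/\kappa\le t_0$, $j=0,1,\dots$ They are pairwise disjoint and have equal mass. They lie in the closed $2\rho$-neighbourhood $\mathcal T(q,\rho)$ of the arc $\Phi_{[0,t_0]}q$. Therefore
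\[
\mu(B(q,\rho))\le\frac{5\rho}{\kappa t_0}\,\mu(\mathcal T(q,\rho)).
\]
The function $q\mapsto\mu(\mathcal T(q,\rho))$ is upper semicontinuous, and by Step 2 it decreases to $0$ as $\rho\to0$. By Dini's theorem, the convergence is uniform on $U$.

\emph{Step 5: covering.} For $q=(y,\nu)\in U$ let $\rho(q):=\sqrt{2h(q)}\le1$. These radii are bounded below for fixed $\eta$. Vitali's covering lemma gives finitely many points $q_i=(y_i,\nu_i)\in U$, with radii $\rho_i:=\rho(q_i)$, such that the balls $B(y_i,\rho_i)$ are disjoint and $U$ is covered by the Borel sets
\[
A_i:=\{q\in U:\ |y-y_i|\le3\rho_i,\ \rho(q)\le2\rho_i\}.
\]
Shrink the $A_i$ so that they partition $U$, and let $\pi_i:=\mu(A_i)$. Then $\sum_i\pi_i\le1$, and $h\le2\rho_i^2$ on $A_i$. By Step 1, $A_i\subset B(q_i,6\rho_i/r)$. So Step 4 and \eqref{small} give $\pi_i\le\omega(\eta)\rho_i$, where $\omega(\eta)\to0$ as $\eta\to0$.

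The lenses $\Lambda(q_i)$ are disjoint subsets of $D_\eta$. Hence $\sum_i\rho_i^{n+1}\le C\lambda(D_\eta)\le C\eta$ by \eqref{lens}. Using the Cauchy--Schwarz inequality, and then $n+1\le5$, we get
\[
\Big(\int_Uh\,d\mu\Big)^2\le4\Big(\sum_i\rho_i^2\pi_i\Big)^2\le4\sum_i\rho_i^4\pi_i\le4\omega(\eta)\sum_i\rho_i^5\le4\omega(\eta)\sum_i\rho_i^{n+1}=o(\eta).
\]
This contradicts \eqref{lower}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $n\le4$. Let $f$ be any polynomial vector field on $\R^n$, or more generally any $C^9$ vector field, and let $X$ be any compact basic semi-algebraic set. There is a relatively closed set $\Sigma\subset(0,\infty)$ of Lebesgue measure zero such that (P1)--(P4) hold at every level $\eps\in(0,\infty)\setminus\Sigma$. In particular, the average exit time is finite on an open set of levels of full measure.
\end{theorem}
\begin{proof}
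Let $\Sigma$ be the set of critical levels, which is relatively closed. By Lemma~\ref{lem:key}, each of its points either belongs to $\mathcal N$ or is a point where $V$ has no finite derivative. The first set is null by Lemma~\ref{lem:sard}. The second is null because $V$ is monotone. Lemma~\ref{lem:reg} concludes the proof.
\end{proof}

\subsection{LMI approximations}

In \cite{oth19}, a feasible solution $(u,v,w)$ is guaranteed to give a subset of the MPI set only when its slack $u$ vanishes. At a regular level, (P4) allows a positive slack at a logarithmic price.

Let $f$ be polynomial. Assume that $\Omega=\{g_1>0,\dots,g_{n_X}>0\}$ and that one of the $g_i$ is a ball constraint. Then $\partial X=X\cap\{g_1\cdots g_{n_X}=0\}$. Let $\mathcal Q_k(S)$ be the quadratic module generated by the constraints defining a set $S$, truncated at degree $2k$. Fix a regular level $\eps$, a number $\eta\le\eta_0/2$, and $t:=C\log(1/\eta)$ as in (P4). Consider the linear matrix inequality (LMI) problem
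\begin{equation}\label{sos}
\begin{array}{rl}
d_k:=\inf&\int_Xw\,d\lambda\\[2pt]
\text{s.t.}&u-\nabla v(x)\cdot(f(x)+d)\in\mathcal Q_k(X\times B(0,\eps+\eta)),\\
&w-v-ut-1\in\mathcal Q_k(X),\quad w\in\mathcal Q_k(X),\quad v\in\mathcal Q_k(\partial X),
\end{array}
\end{equation}
in the variables $u\ge0$ and $v,w\in\R[x]$ of degree at most $2k$.

\begin{theorem}
For every feasible solution of \eqref{sos}, the set $\hat X:=\{x\in\Omega:v(x)+ut<0\}$ is contained in $X^\eps_\infty$. The sets $\hat X_k$ given by $\frac1k$-optimal solutions satisfy
\[
\limsup_{k\to\infty}\lambda(X^\eps_\infty\setminus\hat X_k)\le V(\eps+2\eta)-V(\eps).
\]
The right-hand side is $O(\sqrt\eta)$, and it is $O(\eta)$ for almost every $\eps$.
\end{theorem}
\begin{proof}
If $x\in\Omega$ and $\tau_{\eps+\eta}(x)\le t$, integrating the first constraint up to the exit gives $0\le v(x)+ut$, as in \cite{oth19}. So $\hat X\subset X^{\eps+\eta}_t\subset X^\eps_\infty$. Since $w\ge0$ on $X$ and $w\ge1$ on $\Omega\setminus\hat X$, we have $\lambda(X^\eps_\infty\setminus\hat X)\le\int_Xw\,d\lambda-V(\eps)$.

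It remains to bound $\lim d_k$. Let $0<\rho\le\eta/(2L)$. Let $\chi$ be the convolution of the indicator of $\{m^{\eps+2\eta}_\infty<\rho\}$ with a smooth probability density supported in $B^\circ(0,\rho)$. Translating a trajectory by at most $\rho$ raises its level by at most $L\rho$. Using this twice, we see that $\chi$ is non-decreasing along reversed $(\eps+\eta)$-trajectories. Thus $\nabla\chi\cdot(f+d)\le0$ for $|d|\le\eps+\eta$. Also, $\chi=1$ on $\partial X$.

The triplet $(\rho,\ \chi-1+\rho,\ \chi+(2+t)\rho)$ therefore makes all four expressions in \eqref{sos} strictly positive on their sets. So does a close polynomial approximation in $C^1(X)$, which is feasible for large $k$ by Putinar's theorem \cite{p93}. By Lemma~\ref{lem:mink}, its cost can be made at most $V(\eps+2\eta)+O(\sqrt\rho)$. Let $\rho\to0$.

The last sentence follows from (P3) and Lemma~\ref{lem:mink}, and from the monotonicity of $V$.
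\end{proof}

\section{Examples}\label{sec:ex}

Theorem~\ref{thm:main} applies, for all values of their parameters, to the Van der Pol system of \cite{oth19}, to the Lorenz system, and to smooth mechanical systems on $\R^4$. The following examples show its limits.

\emph{The disturbance is needed.} Let $X=[-1,1]$ and $f(x)=x(x-\frac12)^3$. The origin is exponentially stable. Yet $\tau_0(x)$ is of order $(x-\frac12)^{-2}$ as $x\downarrow\frac12$, so the average exit time at level $0$ is infinite.

\emph{The exceptional set is needed.} Let $X=[-1,1]$ and $f(x)=x^2-x$. For $\eps\le\frac14$,
\[
X^\eps_\infty=\Big(-1,\ \tfrac12+\sqrt{\tfrac14-\eps}\,\Big].
\]
For $\eps<\frac14$, the right endpoint is a hyperbolic zero of $f+\eps$. So the exponential rate in (P1)--(P2) and the linear rate in (P3) cannot be improved. At $\eps=\frac14$ we have $\tau_\eps(x)=(x-\frac12)^{-1}-2$ on $(\frac12,1)$, which is not integrable.

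\emph{A restriction on the dimension is needed in finite smoothness.} The construction follows the pattern of Whitney's counterexample to the Sard property \cite{w35}.

\begin{theorem}\label{thm:ex}
For every $k\ge2$ there are a $C^k$ vector field on $\R^{3k+8}$ and a box $X$ such that (P3) fails at every level $\eps\in[1,2]$.
\end{theorem}
\begin{proof}
Let $\ell:=3k+7$ and $N:=2^\ell$. Start from the cube $[0,1]^\ell$, of generation $0$. Split each cube into $N$ congruent cubes, and call its children the cubes concentric with these and of half their side. Cubes of generation $j$ have side $4^{-j}$, and they define a Cantor set $\mathcal C$. Write $Q'$ for the parent of $Q$, and $2Q$ for the concentric cube of double side.

Give the initial cube the value $0$. Give the $i$-th child $Q$ of $Q'$, where $0\le i<N$, the value $\varphi_Q:=\varphi_{Q'}+iN^{-j}$, with $j$ the generation of $Q$.

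By rescaling two fixed functions, choose smooth $\chi_Q,\zeta_Q$ with values in $[0,1]$ for all cubes of generation $j\ge1$, as follows. The function $\chi_Q$ equals $1$ near $Q$ and is supported in $\operatorname{int}(2Q)$. The function $\zeta_Q$ equals $1$ on the shell $S_Q:=\overline{\{0<\chi_Q<1\}}$ and is supported in $\operatorname{int}(2Q)\setminus Q$. For $0<\eps\le3$ let $\psi_\eps(\theta):=(\eps-1-\theta)^{1/3}$. With a constant $A$ to be chosen, define
\begin{gather*}
\varphi:=\sum_Q(\varphi_Q-\varphi_{Q'})\chi_Q,\qquad W:=A\sum_Q16^jN^{-2j/3}\zeta_Q,\\
\Gamma_\eps:=\psi_\eps(0)+\sum_Q\big(\psi_\eps(\varphi_Q)-\psi_\eps(\varphi_{Q'})\big)\chi_Q .
\end{gather*}
Supports within one generation are disjoint, and $4^{jk}16^jN^{-2j/3}=2^{-2j/3}$. Hence $W$ and $\varphi$ are $C^k$. The coefficients of $\Gamma_\eps$ are $O(N^{-j/3})$, so $\Gamma_\eps$ is bounded in $C^1$ uniformly in $\eps$. Moreover $|\Gamma_\eps|<2$, $\ W=0$ on $\mathcal C$, and $\varphi(\mathcal C)=[0,1]$.

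Outside the shells the sums telescope, so that $\Gamma_\eps^3=\eps-1-\varphi$ and $\nabla\Gamma_\eps=0$. On a shell of generation $j$,
\[
|\Gamma_\eps^3-(\eps-1-\varphi)|\le N^{1-j},\qquad|\nabla\Gamma_\eps|^2\le C\,16^jN^{-2j/3}.
\]
So for $A$ large, independently of $\eps$,
\begin{equation}\label{super}
1+\varphi+W+\Gamma_\eps^3\ge\eps\sqrt{1+|\nabla\Gamma_\eps|^2}\qquad\text{on }\R^\ell .
\end{equation}

Let $X:=[-1,2]^\ell\times[-2,3]$ and
\[
f(x,s):=\big(\beta(x_1),\dots,\beta(x_\ell),\ 1+\varphi(x)+W(x)+\gamma(s)\big).
\]
Here $\beta$ is smooth and vanishes on $[0,1]$, with $\beta(-1)=4$ and $\beta(2)=-4$. The function $\gamma$ is smooth, equals $s^3$ on $[-2,2]$, and is so negative at $s=3$ that the last component of $f$ is at most $-4$ there. For $\eps\le3$, trajectories can thus leave $\Omega$ only through the face $s=-2$.

The gradient $\nabla\Gamma_\eps$ vanishes outside $[0,1]^\ell$. So by \eqref{super}, no admissible velocity points out of the set $\{s\ge\Gamma_\eps(x)\}$ along its $C^1$ boundary. By the distance argument used for (P4), this set is positively invariant. Its intersection with $\Omega$ is therefore contained in $X^\eps_\infty$. Conversely, if $x\in\mathcal C$ and $-2<s<\Gamma_\eps(x)$, the downward disturbance gives $\dot s=s^3-\Gamma_\eps(x)^3$, and the trajectory exits.

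Given $\eps\in[1,2]$, choose $x\in\mathcal C$ with $\varphi(x)=\eps-1$. Then $\Gamma_{\eps\pm\eta}(x)=\pm\eta^{1/3}$. Hence $m^{\eps+\eta}_\infty(x,0)=0$, while the uniform Lipschitz bound on $\Gamma_{\eps-\eta}$ gives $m^{\eps-\eta}_\infty(x,0)\ge c\,\eta^{1/3}$ for small $\eta$.
\end{proof}

\section{Conclusions}\label{sec:ccl}

Up to dimension four, the growth condition of \cite{oth19} is automatic for disturbed systems at almost every level, and it holds in exponential form. At these levels, an invariant inner approximation of the MPI set is obtained from a single finite horizon problem, whose length is logarithmic in the accuracy. This does not depend on how complicated the undisturbed dynamics is.

Three questions remain open. The first is whether Theorem~\ref{thm:main} holds for polynomial fields in every dimension. Our proof uses $n\le4$ only in the last display of Lemma~\ref{lem:key}, but Theorem~\ref{thm:ex} shows that no fixed number of derivatives can suffice. The second is to make the constants in (P1)--(P4) explicit, which is needed to choose the horizon in \eqref{sos} a priori. The third is to treat disturbances acting on only some coordinates, for which Lemma~\ref{lem:ball} is not available.

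\end{document}
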